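# Accuracy of exact leave-one-out cross validation for penalized regression at extreme quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact leave-one-out cross validation has been recommended for penalized quantile regression at extreme quantiles, where its usual approximations break down. We study whether the exact score is itself accurate enough to choose a penalty there. Assuming that the conditional density is bounded above and below near the target quantile, we bound the mean absolute error of the score for any convex penalty, covariate distribution and dimension. Besides the excess risk, the optimism and a term for large prediction errors, the bound involves the expected fraction of interpolated cases whose residuals stay nonnegative when they are downweighted. An example shows that this last term cannot be removed. Under a standard complexity condition, we prove that it is small at low quantile levels $\tau$, because the many cases above the fit behave like cases with small weights.

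As a consequence, exact cross validation over a moderate-sized grid is asymptotically optimal for the ridge penalty in linear quantile models with sub-Gaussian covariates, discrete or continuous. This holds when $\tau\to0$, $\tau d\to\infty$ and the mean squared error tends to zero, all at polynomial rates, and the effective dimension $d$ is at most a constant times $n\tau$ times that error. We also give an error bound for the lasso penalty. The optimality results do not cover central quantiles.

## 1 Introduction

The performance of a penalized estimator depends on the rule that sets its penalty. Cross validation (CV) (Stone, 1974) is the usual rule, and its leave-one-out (LOO) version is attractive because every fit uses nearly all the data. For least squares model selection, Li (1987) gave conditions under which LOO CV does asymptotically as well as the best candidate. His argument relies on the fit being linear in the responses.

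Quantile regression (Koenker and Bassett, 1978) has no such linearity. Given independent copies $(x_i,y_i)$ of $(x,y)$, a linear space of functions $\mathcal H$ and a convex penalty $J$, the estimator $\hat f$ solves
$$
\min_{f\in\mathcal H}\ \sum_{i=1}^n\rho_\tau(y_i-f(x_i))+J(f),\qquad \rho_\tau(r)=\tau r_++(1-\tau)(-r)_+ . \tag{1}
$$
Its LOO score is $RCV=n^{-1}\sum_i\rho_\tau(y_i-\hat f^{[-i]}(x_i))$, where $\hat f^{[-i]}$ omits case $i$.

Fast approximations to this score were developed by Nychka et al. (1995), Yuan (2006) and Li, Liu and Zhu (2007), but they perform poorly at extreme quantiles (Reiss and Huang, 2012). Tu et al. (2019) therefore computed the score exactly for the ridge penalty, by following the solution as the weight of one case falls from one to zero. They traced the failure of the approximations to the *elbow set*, the cases that the fit interpolates. Deleting such a case gives it a nonzero residual, and for small $\tau$ they observed that these residuals are mostly negative. Their comparisons take the exact score as the benchmark, which leaves open whether that benchmark can be trusted.

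This is a question of relative error. Let $q(x)$ be the conditional $\tau$-quantile and $e=y-q(x)$. Define the excess risk and the error of the score by
$$
L(f)=E\{\rho_\tau(y-f(x))-\rho_\tau(e)\},\qquad 
\Delta=RCV-\frac1n\sum_{i=1}^n\rho_\tau(e_i)-L(\hat f). \tag{2}
$$
The average of $\rho_\tau(e_i)$ does not depend on the penalty, so CV selects well if $\Delta$ is small relative to $L(\hat f)$. With $d$ effective parameters, $L(\hat f)$ is typically of order $d/n$, and we need $\Delta=o(d/n)$.

In this paper, we show that the imbalance of signs that harms the approximations makes the exact score accurate. We assume throughout that the conditional density is bounded above and below near $q(x)$.

- Theorem 1 bounds $E|\Delta|$ for every convex penalty and covariate distribution. Its main term counts the elbow cases whose residuals stay nonnegative when they are downweighted. Proposition 2 shows that this term is necessary.
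- Theorem 2 shows that such cases are rare for small $\tau$ when the fits lie in a class of bounded Rademacher complexity. If large prediction errors are negligible and the usual risk bound is of order $d/n$, then $E|\Delta|$ is at most of order $\{\sqrt\tau+(\tau d)^{-1/2}\}(d/n)\log n$.
- Theorem 3 proves asymptotic optimality over a grid of ridge penalties, for a linear quantile model with sub-Gaussian covariates. It needs $\tau\to0$ and further rate conditions, given in (12), which essentially require $1/\tau\ll d\ll n\tau$. Theorem 4 bounds the error for the lasso with bounded covariates and a sparse model.

The idea is as follows. A case above the fit enters the optimality conditions with coefficient $\tau$, so for small $\tau$ it affects the fit almost as little as a test case would. There are nearly $n$ such cases, however, and together they resist any movement of the fit across their responses. They therefore control the influence of the other cases on predictions at new points.

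Earlier analyses of CV do not reach this setting. The oracle inequalities of van der Vaart, Dudoit and van der Laan (2006) need large validation sets. Uniform stability (Bousquet and Elisseeff, 2002) needs a strongly convex penalty, and its bounds do not scale with the excess risk. Li, Li and Li (2021) treat cross-validated bandwidths for local linear quantile estimators at a fixed $\tau$. In high dimensions, Zou, Rahnama Rad and Maleki (2026) assume smooth, strongly convex objectives, and Bellec (2026) assumes differentiable losses. Pintelas (2027) covers the check loss for Gaussian designs with a fixed number of folds and states the LOO case as a conjecture. Gibbs, Cherian and Candès (2025) study LOO coverage, and we use an extension of their relation between dual variables and LOO residuals.

Section 2 develops a bound on case influence from the optimality conditions. Section 3 turns it into bounds on $\Delta$, and Section 4 applies them to the ridge and lasso penalties. Section 5 describes the limits of the results. All proofs are in the Appendix.

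## 2 Case Influence in Quantile Regression with a Convex Penalty

### 2.1 Setting and Optimality Conditions

We take $n\ge4$ and $\tau\in(0,1/2]$. Upper quantiles follow by changing the sign of $y$. The distribution, the penalty and $\tau$ may all depend on $n$. We impose two conditions throughout.

**(A1)** $P(e<0\mid x)=\tau$, and on $[-1,1]$ the conditional law of $e$ has a density between $\tau/K$ and $K\tau$, for some $K\ge1$.

**(A2)** $J:\mathcal H\to(-\infty,\infty]$ is proper and convex. The weighted problems considered below have minimizers, ties are broken by minimizing a fixed strictly convex function, and the resulting fits exist and are measurable.

Condition (A1) measures $y$ in the local scale of its tail. Consider a location-scale model whose scale function is bounded above and below. Then $K$ stays bounded as $\tau\to0$ if the unit is a constant for logistic errors, $1/|\Phi^{-1}(\tau)|$ for normal errors, or a small multiple of $\tau^{-1/\nu}$ for $t_\nu$ errors. Condition (A2) allows constraints and unpenalized terms. It holds in finite dimensions when the objective is lower semicontinuous and coercive. Unless stated otherwise, $C$ denotes a constant that depends only on $K$.

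Suppose that case $i$ has weight $w_i\ge0$ in (1), and let $r_i=y_i-\hat f(x_i)$. Optimality gives dual variables $\theta_i$ such that
$$
\theta_i\in w_i\,\partial\rho_\tau(r_i),\qquad 
J(f)-J(\hat f)\ge\sum_i\theta_i\{f(x_i)-\hat f(x_i)\}\quad\text{for all }f\in\mathcal H. \tag{3}
$$
Thus $\theta_i=w_i\tau$ if $r_i>0$, and $\theta_i=w_i(\tau-1)$ if $r_i<0$. Comparing these conditions for two samples gives the following lemma, in which primes refer to the second fit.

**Lemma 1.** *(i) If two weighted samples differ only in the weight of one case, located at $x$, then its dual variables satisfy $(\theta-\theta')\{\hat f(x)-\hat f'(x)\}\ge0$.*

*(ii) For samples $S$ and $S'$ with unit weights,*
$$
\sum_{i\in S\cap S'}(\theta_i-\theta_i')(r_i-r_i')\le\sum_{i\in S\setminus S'}\{\rho_\tau(r_i')-\rho_\tau(r_i)\}+\sum_{i\in S'\setminus S}\{\rho_\tau(r_i)-\rho_\tau(r_i')\}, \tag{4}
$$
*and every term on the left is nonnegative.*

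### 2.2 Thresholds on the Case-weight Adjusted Path

Fix a sample $S$ and a point $x$, and let $u=u(S,x)$ be the prediction at $x$ from $S$. Let $v_\omega(y)$ be the fitted value at $x$ after the case $(x,y)$ is added with weight $\omega\in[0,1]$.

**Lemma 2.** *There are thresholds $a_\omega=a_\omega(S,x)$ and $b=b(S,x)$, with $-\infty\le a_1\le a_\omega\le a_0=u\le b\le\infty$, that have the following properties.*

*(i) $v_\omega(y)>y$ if and only if $y<a_\omega$, and then $v_\omega(y)=a_\omega$.*

*(ii) $v_1(y)<y$ if and only if $y>b$, and then $v_1(y)=b$.*

*(iii) If $y<a_\omega$, every dual variable of the added case at weight one is at most $-\omega(1-\tau)$.*

Parts (i) and (ii) rest on the invariance of regression quantiles to moving a response without crossing the fit (Koenker and Bassett, 1978). The ordering of the thresholds extends the monotonicity found by Tu et al. (2019) for the ridge path. For $\omega=0$, part (iii) is in Proposition 3.1 of Gibbs et al. (2025).

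Let $r_{i,\omega}$ be the residual of case $i$ when its own weight is $\omega$ and all other weights are one. Define
$$
\mathcal E^+_\omega=\{i:\ r_{i,1}=0,\ r_{i,\omega}\ge0\},\qquad \eta=\tau+\omega(1-\tau).
$$
In particular, $\mathcal E_0^+$ consists of the elbow cases with nonnegative LOO residuals. These sets can be read off the case-weight adjusted paths. In a nondegenerate ridge problem, $\mathcal E_\omega^+$ consists of the elbow cases whose dual variables lie in $[\tau-\eta,\tau]$.

A bar will denote a value that has been centered at $q(x)$ and clipped to $[-1,1]$, as in $\bar u$, $\bar a_\omega$ and $\bar b$. Put $W(S,x)=\bar b-\bar a_\omega$. By Lemma 2, the added case belongs to $\mathcal E^+_\omega$ exactly when $a_\omega\le y\le b$. Hence (A1) gives
$$
\frac\tau K\,W(S,x)\le P(\text{the added case is in }\mathcal E_\omega^+,\ |e|\le1\mid S,x)\le K\tau\,W(S,x). \tag{5}
$$

### 2.3 Bounding Case Influence

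Write $\xi(e,t)=\rho_\tau(e-t)-\rho_\tau(e)$, and let $\hat f_k$ be the fit to $k$ cases with the same penalty $J$. With $k$ ranging over $n-1,\dots,n+2$ and with $x$ a new covariate, define
$$
R=\max_kE\,L(\hat f_k),\qquad G=R-\min_kE\,\xi\big(e_1,\hat f_k(x_1)-q(x_1)\big),\qquad T=\max_kE\big(|\hat f_k(x)-q(x)|-1\big)_+ .
$$
We assume that these expectations are finite. Here $R$ is the expected excess risk, and $G$ is the optimism, or test error minus training error. The term $T$ accounts for predictions outside the window in (A1).

**Proposition 1.** *Let $S$ and $S'$ be fixed subsets of a collection of independent cases, with sizes between $n-2$ and $n+1$. Suppose that they share $c$ cases and that $m$ cases belong to only one of them. For a new covariate $x$,*
$$
E\big\{\bar a_\omega(S,x)-\bar b(S',x)\big\}_+^2\le\frac{2KmG}{(c+1)\tau\eta}. \tag{6}
$$

Since $\bar a_\omega\le\bar u\le\bar b$, applying (6) in both directions yields a nonnegative $X=X(S,S',x)$ with
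$$
|\bar u(S,x)-\bar u(S',x)|\le X+W(S,x)+W(S',x),\qquad EX^2\le\frac{4KmG}{(c+1)\tau\eta}. \tag{7}
$$
The joint influence of $m$ cases on a prediction thus has two parts. One grows at most like $\sqrt m$, as in least squares. The other does not grow with $m$, and (5) ties it to the size of $\mathcal E_\omega^+$.

## 3 Accuracy of Exact Leave-One-Out CV

### 3.1 A Bound in Terms of the Elbow Set

Let $\pi(\omega)$ be the larger of the values of $P(1\in\mathcal E_\omega^+,\ |e_1|\le1)$ at sample sizes $n$ and $n+1$. At each size, this probability is at most the expected fraction of cases in $\mathcal E^+_\omega$.

**Theorem 1.** *Under (A1) and (A2), for every $\omega\in[0,1]$,*
$$
E|\Delta|\le C\left[\sqrt{\frac Rn}+T+\left\{\sqrt{\frac G{n\eta}}+\pi(\omega)\right\}\log n\right]. \tag{8}
$$

The constant does not depend on the penalty, the covariate distribution, the dimension or $\tau$. The proof combines (7) with the dyadic decomposition that Bousquet, Klochkov and Zhivotovskiy (2020) used for uniformly stable algorithms. Only the first moment of $W$ is needed.

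To interpret (8), suppose that $T=0$ and that $R$ and $G$ are of order $d/n$. Suppose also that the dual variables of about $d$ elbow cases are evenly spread, in the sense that $\pi(\omega)\le C\eta d/n$. Taking $\eta=\max(\tau,d^{-1/3})$ then gives $E|\Delta|\le C(d^{2/3}+\tau d)(\log n)/n$. None of the results below assumes this even spread.

The elbow term is necessary, because exact LOO CV can be inconsistent even for a convex penalty.

**Proposition 2.** *Fix $\tau\in(0,1/2]$. There are distributions and penalties that satisfy (A1) and (A2), with $K=1$, $T=0$, $R\le1$ and $G\le2$, for which $|\Delta|\to\tau(1-\tau)/4$ in probability.*

In this example $\pi(\omega)\le2\tau$ and all other terms in (8) tend to zero, so the bound is attained up to the logarithm. Rules that compute a parity of the training labels are known to be bad for CV (see Pintelas, 2027). The example realizes such a rule through a convex penalty.

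### 3.2 Extreme Quantiles

We now show that $\pi(0)$ is small at low quantiles. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs.

**Theorem 2.** *Assume (A1), (A2) and $K\tau\le1/4$. Suppose that $J$ is infinite outside a fixed set $f_0+\mathcal U$ for which*
$$
E\sup_{h\in\mathcal U}\Big|\sum_{i=1}^k\varepsilon_ih(x_i)\Big|\le M\sqrt k\quad\text{for all }k\ge1. \tag{9}
$$
*Put $D=M\sqrt{\tau/n}$. Then $G\le R+CD$,*
$$
\pi(0)\le C\Big\{\sqrt\tau\,D+\sqrt{(R+D)/n}\Big\}, \tag{10}
$$
*and*
$$
E|\Delta|\le CT+C\left\{\sqrt\tau\,D+\sqrt{\frac{R+D}{n\tau}}\right\}\log n. \tag{11}
$$

The quantity $D$ is the usual empirical process term in a risk bound. With $d$ effective parameters and a localized class, $M$ is of order $d/\sqrt{n\tau}$ and $D$ is of order $d/n$. The factor $\sqrt\tau$ arises because the risk is governed by the $n\tau$ cases below the fit, whereas $\pi(0)$ is governed by the nearly $n$ cases above it.

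For an unconstrained estimator, we apply the theorem after adding a convex constraint that is inactive with high probability. This constraint appears only in the proof.

## 4 Applications to Ridge and Lasso Penalties

In this section $x\in\mathbb R^p$, $\mathcal H=\{\beta_0+x^\top\beta\}$ and $q(x)=\beta_0^*+x^\top\beta^*$. The intercept is not penalized. We write $N=n\tau$ and index the fit and the error in (2) by the penalty parameter $\lambda$.

### 4.1 Ridge Penalty

Let $J(f)=\lambda\|\beta\|_2^2/2$ with $\lambda>0$, as in Tu et al. (2019). Suppose that the covariance matrix $\Sigma$ of $x$ is invertible, with eigenvalues $\sigma_j$ and orthonormal eigenvectors $u_j$. Let $\chi\ge1$ satisfy
$$
\|v^\top(x-Ex)\|_{\psi_2}\le\chi\,(v^\top\Sigma v)^{1/2}\quad\text{for all }v,
$$
where $\|Y\|_{\psi_a}=\inf\{c>0:E\exp(|Y/c|^a)\le2\}$. Both $p$ and $\chi$ may grow with $n$.

Set $\nu_0=0$ and $q_0=Eq(x)$. For $j\ge1$, set $\nu_j=\lambda/(N\sigma_j)$ and $q_j=\sqrt{\sigma_j}\,u_j^\top\beta^*$. Define
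$$
d_\lambda=\sum_{j=0}^p\frac1{1+\nu_j},\qquad \zeta_\lambda^2=\sum_{j=0}^p\frac{\nu_j^2q_j^2+1/N}{(1+\nu_j)^2}.
$$
These are the effective dimension and the squared bias plus variance of an idealized ridge regression with $N$ observations. For a fixed $\delta>0$, consider the conditions
$$
\tau\le n^{-\delta},\qquad \tau N\zeta_\lambda^2\ge n^{\delta},\qquad \chi^2\zeta_\lambda^2\le n^{-\delta},\qquad d_\lambda\le KN\zeta_\lambda^2. \tag{12}
$$
Given the fourth condition, the second holds whenever $\tau d_\lambda\ge Kn^\delta$.

**Theorem 3.** *Assume (A1) and the linear model above. Let $\Lambda$ be a nonrandom finite set of penalties satisfying (12), and let $\hat\lambda$ minimize $RCV$ over $\Lambda$. There are constants $C$ and $n_0$, depending only on $K$ and $\delta$, such that for $n\ge n_0$, with probability at least $1-C|\Lambda|n^{-\delta/20}$,*
$$
\max_{\lambda\in\Lambda}\frac{|\Delta_\lambda|}{L(\hat f_\lambda)}\le n^{-\delta/4}
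\qquad\text{and}\qquad
L(\hat f_{\hat\lambda})\le(1+3n^{-\delta/4})\min_{\lambda\in\Lambda}L(\hat f_\lambda).
$$

Exact LOO CV is therefore asymptotically optimal in the sense of Li (1987) when $|\Lambda|=o(n^{\delta/20})$. The following examples illustrate (12).

- Let $\Sigma=I$ with $\chi$ bounded, and let $\tau=n^{-a}$ and $p\asymp n^b$ with $0<a<b<1-a$. Take $\|\beta^*\|_2^2=O(p/N)$, the range in which shrinkage matters to first order. Then (12) holds for all $\lambda=O(N)$.
- If $\sigma_j\asymp j^{-\alpha}$ with $\alpha>1$, the fourth condition holds for all $p$ and all $\lambda\le N$.
- Indicators of $p+1$ equally likely categories have $\chi=O(\sqrt p)$. Such discrete designs are allowed, since no general position condition is used.

### 4.2 Lasso Penalty

Theorem 2 applies equally to penalties that are neither smooth nor strictly convex. Let $J(f)=\lambda\|\beta\|_1$ and $\tilde x=(1,x^\top)^\top$.

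**Theorem 4.** *Assume (A1), $K\tau\le1/4$, $p\ge n$, $\|x\|_\infty\le K$ and $E\tilde x\tilde x^\top\succeq I/K$. Let $\beta^*$ have at most $s\ge1$ nonzero entries. There is a constant $C_0$, depending only on $K$, with the following property. If $C_0\sqrt{N\log p}\le\lambda\le N/(9K^3s)$, then for an event $\Omega$ of probability at least $1-1/p$,*
$$
E\big(|\Delta_\lambda|1_\Omega\big)\le C\,\frac{s\lambda^2}{nN}\left\{\sqrt\tau+\frac1{\sqrt{\tau s\log p}}\right\}\log n.
$$

When $\lambda\asymp\sqrt{N\log p}$, the leading factor is the usual rate $s\log p/n$. The error of the score is of smaller order if $\tau\log^2n\to0$ and $\tau s\log p/\log^2n\to\infty$.

## 5 Discussion

We have bounded the error of exact LOO CV by a count that the case-weight adjusted paths already provide, and we have shown that this count is small at extreme quantiles under a complexity condition. In the range (12), this justifies selecting the ridge penalty with the exact score of Tu et al. (2019).

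The results have several limits. At a fixed central quantile, $\mathcal E_0^+$ typically contains a fixed share of the elbow set, and Theorem 1 then gives no relative accuracy. When $\tau d$ stays bounded, Theorem 1 may still be useful with $\omega>0$, but we have no general bound on $\pi(\omega)$ there. Since we control only the first moment of $\Delta$, the selection result covers a grid and not a continuum of penalties. We have not optimized the constants or the exponents in Theorem 3.

## A Appendix

We write $\|g\|^2=Eg(x)^2$ and $\psi_\tau(e)=\tau-1\{e<0\}$. By (A1), $\psi_\tau(e)$ is independent of $x$, with mean zero and variance $\tau(1-\tau)$. Put $\kappa(e)=\tau$ if $e>1$ and $\kappa(e)=1$ otherwise. For $|t|,|t'|\le1$, (A1) gives
$$
|\xi(e,t)-\xi(e,t')|\le\kappa(e)|t-t'|,\qquad E(\kappa^2\mid x)\le E(\kappa\mid x)\le3K\tau, \tag{13}
$$
$$
\frac{\tau t^2}{2K}\le E\{\xi(e,t)\mid x\}\le\frac{K\tau t^2}2. \tag{14}
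$$
On the whole real line, $E\{\xi(e,t)\mid x\}$ is convex, 1-Lipschitz and minimized at zero.

We use two standard inequalities. First, if $\Phi(x,e,0)=0$ and $\Phi(x,e,\cdot)$ has Lipschitz constant $c(e)$, then symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$
E\sup_h\Big|\sum_i\{\Phi(x_i,e_i,h(x_i))-E\Phi(x,e,h(x))\}\Big|\le4E\sup_h\Big|\sum_i\varepsilon_ic(e_i)h(x_i)\Big|. \tag{15}
$$
Second, suppose that there are $n$ summands, bounded by $U$ and with variance at most $V$. Then, with probability at least $1-\exp(-t)$, the supremum on the left is at most twice its mean plus $C(\sqrt{nVt}+Ut)$ (Bousquet, 2002).

### A.1 Derivation of (3) and Proof of Lemma 1

Let $U(v)=\inf\{J(f):f(x_i)=v_i\text{ for all }i\}$. This function is convex, and it is proper because the objective has a finite minimum. The fitted vector $\hat v$ minimizes $U(v)+\sum_iw_i\rho_\tau(y_i-v_i)$, and $U(\hat v)=J(\hat f)$. The loss is finite everywhere, so the subdifferential of this sum is the sum of the subdifferentials (Rockafellar, 1970, Theorem 23.8). This gives (3).

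Let $\mathcal C$ be the set of cases that have the same weight in both samples. Add (3) for $\hat f$ at $f=\hat f'$ to (3) for $\hat f'$ at $f=\hat f$. The result is
$$
\sum_{i\in\mathcal C}(\theta_i-\theta_i')(r_i-r_i')\le\sum_{i\in S\setminus\mathcal C}\theta_i(\hat f-\hat f')(x_i)+\sum_{i\in S'\setminus\mathcal C}\theta_i'(\hat f'-\hat f)(x_i).
$$
The terms on the left are nonnegative because $\partial\rho_\tau$ is monotone. This proves (i). Part (ii) follows from the subgradient inequality $\theta_i(r_i'-r_i)\le\rho_\tau(r_i')-\rho_\tau(r_i)$ and its counterpart for $\theta_i'$. ∎

### A.2 Proof of Lemma 2

Suppose that the fit $f$ at response $y$ and weight $\omega$ has $f(x)>y$, and let $y'<f(x)$. The objectives for $y$ and $y'$ differ by a constant on $\{g:g(x)>\max(y,y')\}$. This set contains an initial piece of every segment starting at $f$, so by convexity $f$ also minimizes the objective for $y'$.

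The function $f$ also wins the tie-break for $y'$. Otherwise, points near $f$ on the segment to the winner would be minimizers for $y$ with a strictly smaller tie-breaking value.

Hence $v_\omega(y')=f(x)$ for all $y'<f(x)$. Any two values $f(x)$ obtained in this way agree, as we see by taking $y'$ below both. Let $a_\omega$ be the common value, or $-\infty$ if the residual is never negative. This proves (i), and clearly $a_0=u$. The same argument for positive residuals proves (ii).

Let $\omega<\omega'$ and $y<a_{\omega'}$. The dual variable at weight $\omega'$ is $-\omega'(1-\tau)$, which is smaller than any dual variable at weight $\omega$. Lemma 1(i) gives $v_\omega(y)\ge a_{\omega'}>y$, so $a_\omega\ge a_{\omega'}$. If $y>b$, the dual variable at weight one is $\tau>0$, and comparison with weight zero gives $b\ge u$.

For (iii), suppose that $y<a_\omega$ and $\theta>-\omega(1-\tau)$. Lemma 1(i) gives $v_1(y)\ge a_\omega>y$. Then $\theta=-(1-\tau)$, a contradiction. ∎

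### A.3 Proof of Proposition 1

Add one new case to both samples, so that they share $c+1$ cases, and apply (4). For a shared case $i$, let $a_i$ be the threshold $a_\omega$ at $x_i$ computed from the other cases of the first sample. Let $b_i'$ be the threshold $b$ computed from the other cases of the second. Neither threshold depends on $y_i$.

Suppose that $b_i'<y_i<a_i$. By Lemma 2(ii), $r_i'=y_i-b_i'$ and $\theta_i'=\tau$. By Lemma 2(iii), $\theta_i\le-\omega(1-\tau)$, which also forces $r_i\le0$. The $i$th term on the left of (4) is therefore always at least
$$
\eta\,(y_i-b_i')\,1\{b_i'<y_i<a_i\}.
$$
Integrating over $y_i\in[q(x_i)-1,q(x_i)+1]$ shows that the mean of this variable is at least $\tau\eta\,E(\bar a_i-\bar b_i')_+^2/(2K)$. By exchangeability, $E(\bar a_i-\bar b_i')_+^2$ equals the left side of (6) for each of the $c+1$ shared cases.

Each of the $m$ terms on the right of (4) is a test loss minus a training loss, for fits with sample sizes between $n-1$ and $n+2$. Its mean is at most $G$. This proves (6). ∎

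### A.4 Proof of Theorem 1

For a function $g$ with $|g|\le1$, put $\xi_i^\circ(g)=\xi(e_i,g(x_i))-L(q+g)$. Split $\{1,\dots,n\}$ into two parts whose sizes differ by at most one, and continue until only singletons remain. This gives a binary tree of depth at most $\lceil\log_2n\rceil$.

Take an independent sequence of additional cases. For a node $I$, let $S_I$ consist of the original cases outside $I$ and the first $|I|-1$ additional cases. Put $g_I=\bar u(S_I,\cdot)$. Each $S_I$ has $n-1$ cases, and $g_{\{i\}}$ is the centered and clipped LOO fit. With $I'$ denoting the parent of $I$, telescoping gives
$$
\sum_{i=1}^n\xi_i^\circ(g_{\{i\}})=\sum_{\operatorname{depth}(I)=1}\ \sum_{i\in I}\xi_i^\circ(g_I)+\sum_{\operatorname{depth}(I)\ge2}\ \sum_{i\in I}\{\xi_i^\circ(g_I)-\xi_i^\circ(g_{I'})\}. \tag{16}
$$
Neither $g_I$ nor $g_{I'}$ uses the original cases in $I$. Given all other cases, the terms of each inner sum are thus independent and centered.

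By (13) and (14), $E\xi(e,g(x))^2\le6K^2L(q+g)$, and clipping does not increase $L$. The two nodes at depth one therefore contribute at most $C\sqrt{nR}$ to the mean absolute value of (16).

For a deeper node, $S_{I'}$ is obtained from $S_I$ by replacing the cases of the sibling of $I$. In Proposition 1 we then have $m\le4|I|$ and $c+1\ge n/2$. Let $X_i$, $W_i$ and $W_i'$ be the three terms of (7) at $x_i$, and let $\kappa_i=\kappa(e_i)$. Conditional symmetrization and (13) bound the mean absolute value of the inner sum by
$$
2E\Big\{\sum_{i\in I}\kappa_i^2(X_i+W_i+W_i')^2\Big\}^{1/2}\le2\Big\{\sum_{i\in I}E\kappa_i^2X_i^2\Big\}^{1/2}+2\sum_{i\in I}E\kappa_i(W_i+W_i').
$$
The variables $X_i$, $W_i$ and $W_i'$ depend on case $i$ only through $x_i$. By (5), (7) and (13), the last display is at most $C|I|\{\sqrt{G/(n\eta)}+\pi(\omega)\}$. The node sizes at each depth sum to at most $n$, so
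$$
E\Big|\frac1n\sum_i\xi_i^\circ(g_{\{i\}})\Big|\le C\sqrt{R/n}+C\big\{\sqrt{G/(n\eta)}+\pi(\omega)\big\}\log n.
$$

Let $g$ be the centered and clipped full-data fit. Using (13), (5), and (7) with $m=1$, we obtain
$$
E|L(q+g_{\{i\}})-L(q+g)|\le3K\tau\,E|g_{\{i\}}(x)-g(x)|\le C\big\{\sqrt{G/(n\eta)}+\pi(\omega)\big\}.
$$
Finally, the loss is 1-Lipschitz, so removing the clipping changes each of $RCV$ and $L(\hat f)$ by at most $T$ in mean absolute value. Adding these bounds proves (8). ∎

### A.5 Proof of Proposition 2

Let $x$ be uniform on a set $\mathcal X$ of $n^3$ points, and let $\mathcal H=\mathbb R^{\mathcal X}$. Let $y$ be independent of $x$, with density $\tau$ on $[-1,1]$ and its remaining mass in $(1,2]$. Then $q=0$ and $K=1$.

For $A\subset\mathcal X$, put $t_A=(-1)^{|A|}/4$. Let $\mathcal P$ be the convex hull of the points $(1_A,t_A)$. For $(z,t)\in\mathcal P$ and any $A$,
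$$
|t-t_A|\le\tfrac12\|z-1_A\|_1. \tag{17}
$$
Indeed, this holds at the vertices, its left side is convex, and its right side is affine on $\mathcal P$.

Set $\epsilon=n^{-2}$, $c=\tau\epsilon/4$ and $c'=c/(2n)$. Define the convex penalty
$$
J(f)=\min\Big\{c\sum_xz_x+c'\sum_x(f(x)-t)^2:\ (z,t)\in\mathcal P,\ -\tfrac12-\epsilon z_x\le f(x)\le\tfrac12\text{ for all }x\Big\}.
$$
It is lower semicontinuous with compact domain, and $|f|\le1$ on that domain. Hence (A2) holds, $T=0$, $R\le1$ and $G\le2$.

With probability tending to one, the $x_i$ are distinct and no $y_i$ lies in $[-\frac12-\epsilon,-\frac12]$. On this event, consider the full sample or any LOO sample, and let $A=\{x_i:y_i<-\frac12\}$. Let $f^*(x_i)$ be $y_i$ clipped to $[-\frac12-\epsilon,\frac12]$, and let $f^*=t_A$ away from the sample. We show that $f^*$ is the unique fit.

Compare any feasible $(f,z,t)$ with $(f^*,1_A,t_A)$. Put $\alpha=\sum_i|f(x_i)-f^*(x_i)|$ and $\gamma=\|z-1_A\|_1$.

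- The loss increases by at least $\tau\alpha$.
- The constraints give $\epsilon\sum_{x\in A}(1-z_x)\le\alpha$, so the linear term increases by at least $c\gamma-\tau\alpha/2$.
- By (17), the quadratic terms at the sample points decrease by at most $2c'\alpha+c'n\gamma\le\tau\alpha/4+c\gamma/2$.

The total increase is at least $\tau\alpha/4+c\gamma/2$ plus the quadratic terms away from the sample. It vanishes only if $f=f^*$.

Now let $A$ refer to the full sample. The LOO prediction for case $i$ is $-t_A$ if $x_i\in A$, and $t_A$ otherwise. For $x_i\in A$ we have $\xi(e_i,\pm t_A)=\pm(1-\tau)t_A$. Therefore
$$
\Delta=\Big\{\frac1n\sum_i\xi(e_i,t_A)-L(\hat f)\Big\}-2(1-\tau)t_A\frac{|A|}n.
$$
The term in braces tends to zero in probability, because $t_A$ takes only two values and $\hat f=t_A$ outside a set of probability $n^{-2}$. Since $|A|/n\to\tau/2$, the result follows. ∎

### A.6 Proof of Theorem 2

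**The optimism.** Convexity gives $\xi(e,t)\ge-\psi_\tau(e)t$. Write $\hat f_k=f_0+h$ with $h\in\mathcal U$. The contribution of $f_0-q$ has mean zero, so symmetrization gives
$$
-E\,\xi\big(e_1,\hat f_k(x_1)-q(x_1)\big)\le\frac2kE\sup_{h\in\mathcal U}\Big|\sum_{i\le k}\varepsilon_i\psi_\tau(e_i)h(x_i)\Big|\le\frac2k\big(\tau M\sqrt k+M\sqrt{k\tau}\big).
$$
In the last step we applied (9) once to all cases and once to the cases with $e_i<0$. The latter are selected independently of the covariates, and their expected number is $k\tau$. Thus $G\le R+CD$.

**The elbow term.** Take $\omega=0$, so that $\eta=\tau$ and $W=\bar b-\bar u$. Let $\alpha(x)=P(e>1\mid x)$, which is at least $1-2K\tau\ge1/2$. Let $S_k$ consist of the first $k$ cases, and define
$$
m_k=E\{\alpha(x)\bar u(S_k,x)\},\qquad t_k=E\big[1\{e_1>1\}\,\bar u(S_k,x_1)\big].
$$
These are the expected population mean and the expected sample mean of the same fitted function. That function is a 1-Lipschitz transformation of $h(x)$. After subtracting its value at $h=0$, we get from (15) and (9) that
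$$
|t_k-m_k|\le\Gamma:=4M/\sqrt{n-1}\qquad\text{for }k\ge n-1. \tag{18}
$$

If an added case has $e>1$, its centered and clipped fitted value is $\bar b$. When $y>b$ this is Lemma 2(ii). When $y\le b$, both $b$ and the fitted value are at least $y$, so both are clipped to one. Consequently,
$$
t_k=E\{\alpha(x)\bar b(S_{k-1},x)\}. \tag{19}
$$
For $k\in\{n,n+1\}$, it follows that
$$
\tfrac12EW(S_{k-1},x)\le t_k-m_{k-1}\le2\Gamma+(m_k-t_{k-1}).
$$
To bound the last term, we compare samples that differ by two cases. By (19) and Proposition 1,
$$
m_k-t_{k-1}\le E\{\bar u(S_k,x)-\bar b(S_{k-2},x)\}_+\le\frac C\tau\sqrt{\frac Gn}.
$$
Now (5) gives $\pi(0)\le C(\tau\Gamma+\sqrt{G/n})$. Since $\tau\Gamma\le C\sqrt\tau D$, this proves (10). Substituting into Theorem 1 proves (11). ∎

### A.7 Proof of Theorem 3

Fix $\lambda$, drop its subscript, and put $A=n^{\delta/20}$. Constants may now depend on $\delta$, and $n$ is large. We call a quantity *negligible* if it is smaller than every fixed power of $1/n$. Such terms can be dropped, because $\zeta^2\ge1/N$ and (12) implies $\tau\ge n^{-1/2}$.

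Expand functions in the orthonormal basis $\varphi_0=1$, $\varphi_j=u_j^\top(x-Ex)/\sqrt{\sigma_j}$. Define
$$
\|h\|_\nu^2=\sum_j(1+\nu_j)h_j^2,\qquad \ell(x)=\sum_j\frac{\varphi_j(x)^2}{1+\nu_j}.
$$
Then $|h(x)|\le\|h\|_\nu\sqrt{\ell(x)}$ and $E\ell=d$. Conditions (12) give two tail bounds.

(a) If $\|g\|\le2A\zeta$, then $\|g\|_{\psi_2}\le CAn^{-\delta/2}$. Hence $E[(1+g^2)1\{|g|>1/2\}]$ is negligible.

(b) We have $\|\ell\|_{\psi_1}\le C\chi^2d\le CNn^{-\delta}$. Hence, with $\iota=n^{-\delta}\log^2n$, the quantity $E[(1+\ell^2)1\{\ell>N\iota\}]$ is negligible.

Let $B(e,t)=\xi(e,t)+\psi_\tau(e)t$. This function is convex and 1-Lipschitz in $t$, and $0\le B(e,t)\le|t|1\{|e|\le|t|\}$. Up to a constant, the objective at $q+g$, divided by $N$, is $\Psi(g)=-Z(g)+Q(g)+\Pi(g)$, where
$$
Z(g)=\frac1N\sum_i\psi_\tau(e_i)g(x_i),\qquad Q(g)=\frac1N\sum_iB(e_i,g(x_i)),\qquad \Pi(g)=\frac12\sum_j\nu_j(q_j+g_j)^2.
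$$

**Step 1: Localization.** Let $g^*$ have coefficients $-\nu_jq_j/(1+\nu_j)$. Then $\|g^*\|\le\zeta$ and
$$
\Pi(g^*+h)-\Pi(g^*)=-\langle g^*,h\rangle+\tfrac12\sum_j\nu_jh_j^2.
$$
Put $\mathcal U=\{h:\|h\|_\nu\le A\zeta\}$. Let $Q^\circ\le Q$ be the part of $Q$ that comes from cases with $|e_i|\le1$. By (14) and (a), we have $EQ(g^*)\le C\zeta^2$. Likewise, up to a negligible term, $EQ^\circ(g^*+h)\ge\|g^*+h\|^2/(2K)$ for $h\in\mathcal U$. Set
$$
Y=\sup_{h\in\mathcal U}|Z(h)|+\sup_{h\in\mathcal U}|(Q^\circ-EQ^\circ)(g^*+h)|+Q(g^*).
$$
Both $\psi_\tau(e)$ and $1\{|e|\le1\}$ have conditional second moment at most $C\tau$. Applying (15) to the increments from $g^*$, followed by the Cauchy–Schwarz inequality, gives
$$
EY\le CA\zeta\sqrt{d/N}+C\zeta^2\le CA\zeta^2.
$$
On the boundary of $\mathcal U$,
$$
\Psi(g^*+h)-\Psi(g^*)\ge\frac{A^2\zeta^2}{2K}-CA\zeta^2-Y.
$$
If $\max_i\ell(x_i)\le N$, deleting one case changes the left side by at most $A\zeta/\sqrt N\le A\zeta^2$. By (b), Markov's inequality and convexity, the following holds with probability at least $1-C/A$: all minimizers of the full problem and of the $n$ LOO problems lie inside $q+g^*+\mathcal U$. On this event, constraining the estimator to that set changes none of these fits.

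**Step 2: The error of the score.** Apply Theorem 2 to the constrained estimator. Condition (9) holds with $M=A\zeta\sqrt d$, so $D\le CA\tau\zeta^2$. By (14) and (a), $R\le CA^2\tau\zeta^2$ and $T$ is negligible. The right side of (11) is then at most
$$
CA\tau\zeta^2\big\{\sqrt\tau+(\tau N\zeta^2)^{-1/2}\big\}\log n\le CA\tau\zeta^2n^{-\delta/2}\log n.
$$
By Markov's inequality and Step 1, the unconstrained estimator satisfies
$$
|\Delta|\le A^2\tau\zeta^2n^{-\delta/2}\log n \tag{20}
$$
with probability at least $1-C/A$.

**Step 3: A lower bound on the loss.** We compare optimal values of related problems, in the spirit of Chatterjee (2014). For $c\ge1$, let $g^{(c)}$ minimize $-Z(g)+\Pi(g)+c\|g\|^2/2$, and let $m(c)$ be the minimum. Its coefficients are $\{Z(\varphi_j)-\nu_jq_j\}/(c+\nu_j)$. Thus $v^2:=E\|g^{(A)}\|^2$ lies between $\zeta^2/(2A^2)$ and $\zeta^2$.

Write $g^{(A)}=Eg^{(A)}+\sum_iV_i$, where $V_i$ has coefficients $\psi_\tau(e_i)\varphi_j(x_i)/\{N(A+\nu_j)\}$. The covariance matrix of $\sum_iV_i$ has operator norm at most $1/N$ and trace at most $v^2$. In the expansion of $\|g^{(A)}\|^2$, the linear part and the off-diagonal part therefore have variance at most $Cv^2/N$. The same holds for $\sum_i\|V_i\|^2$, by (b) and the bound $\|V_i\|^2\le\ell(x_i)/N^2$. Since $1/(Nv^2)\le2A^2n^{-\delta}\le2/A$, Chebyshev's inequality gives
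$$
v^2/2\le\|g^{(A)}\|^2\le2v^2 \tag{21}
$$
with probability at least $1-C/A$.

Next, $|g^{(A)}(x_i)|\le t_i:=|(g^{(A)}-V_i)(x_i)|+\ell(x_i)/N$, and the function $g^{(A)}-V_i$ is independent of case $i$. If (21) holds and $\max_i\ell(x_i)\le N\iota$, this function has norm at most $3\zeta$. By (a) and (b), the probability that (21) holds while some $t_i$ exceeds one is negligible. When every $t_i\le1$,
$$
Q(g^{(A)})\le\frac1N\sum_it_i\,1\{|e_i|\le t_i\le1\}.
$$
Because $t_i$ does not involve $e_i$, (A1) and (b) bound the mean of the right side by
$$
2K\,Et_1^2\le C(v^2+\iota d/N)\le Cv^2(1+\iota A^2)\le Cv^2.
$$
Hence, with probability at least $1-C/A$, both (21) and $Q(g^{(A)})\le A\|g^{(A)}\|^2/2$ hold.

On this event, put $\hat g=\hat f-q$. Since $Q\ge0$,
$$
m(2A)-A\|\hat g\|^2\le\Psi(\hat g)\le\Psi(g^{(A)})\le m(A)\le m(2A)-\tfrac A2\|g^{(2A)}\|^2.
$$
It follows that
$$
\|\hat g\|^2\ge\tfrac12\|g^{(2A)}\|^2\ge\tfrac18\|g^{(A)}\|^2\ge\frac{\zeta^2}{32A^2}.
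$$
On the event of Step 1 we also have $\|\hat g\|\le2A\zeta$. Then (14) and (a) give $L(\hat f)\ge\tau\zeta^2/(CA^2)$.

**Step 4: Selection.** Combining this lower bound with (20), we have
$$
|\Delta|/L(\hat f)\le CA^4n^{-\delta/2}\log n\le n^{-\delta/4}
$$
with probability at least $1-C/A$. A union bound over $\Lambda$ proves the first claim. On the same event, the definition of $\hat\lambda$ gives $(1-n^{-\delta/4})L(\hat f_{\hat\lambda})\le(1+n^{-\delta/4})L(\hat f_\lambda)$ for all $\lambda\in\Lambda$. This proves the second claim. ∎

### A.8 Proof of Theorem 4

The localization follows the usual argument for the lasso (see Belloni and Chernozhukov, 2011), with the dependence on $\tau$ made explicit. Identify a linear function with its coefficient vector, including the intercept. Put $t=9K^2s\lambda/N$ and $\mathcal U=\{h:\|h\|_1\le t\}$. Then $|h(x)|\le Kt\le1$ on $\mathcal U$.

Let
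$$
V_k=\sup_{h\in\mathcal U}\Big|\sum_{i\le k}\{\xi(e_i,h(x_i))-L(q+h)\}\Big|.
$$
By (13), (15) and the maximal inequality for $p+1$ sums of random signs, $EV_k\le Ct\sqrt{k\tau\log p}$. The summands are bounded by $Ct$ and have variance at most $C\tau t^2$. The range of $\lambda$ implies $\log p\le N$ if $C_0\ge1$. By Bousquet's inequality, if $C_0$ is large enough, the event $\Omega=\{V_n\le\lambda t/4\}$ has probability at least $1-1/p$. We also take $C_0\ge4K$, so that one case contributes at most $Kt\le\lambda t/4$ to the excess objective.

Let $S$ consist of the intercept and the support of $\beta^*$. Then
$$
J(q+h)-J(q)\ge\lambda(\|h\|_1-2\|h_S\|_1),\qquad \|h_S\|_1\le\sqrt{2sK}\,\|h\|.
$$
On $\Omega$, when $\|h\|_1=t$, the full objective and every LOO objective at $q+h$ exceed their values at $q$ by at least
$$
\frac N{2K}\|h\|^2-2\lambda\sqrt{2sK}\,\|h\|+\frac{\lambda t}2\ \ge\ \frac{\lambda t}2-\frac{4K^2s\lambda^2}N\ >\ 0.
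$$
By convexity, constraining the estimator to $q+\mathcal U$ changes none of these fits on $\Omega$.

For the constrained estimator, $T=0$. Comparing its objective with the value at $q$ gives $kL(\hat f_k)\le\lambda t+V_k$, so $R\le C\lambda t/n$. Condition (9) holds with $M=Kt\sqrt{2\log(2p+2)}$, so $D\le C\lambda t/n$. Thus $R+D\le Cs\lambda^2/(nN)$. The result follows from (11), because $s\lambda^2/n\ge\tau s\log p$. ∎
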